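# Herding Local Classifiers with Graph Cuts: A Sharp Threshold with an Application to Replicated Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding combines unary and boundary probabilities into a sequence of segmentations. Its guarantees rely on the quality of an NP-hard maximization, which in practice is replaced by graph cuts. We determine what survives this replacement. Herding with α-expansion reproduces the unary marginals at rate $1/T$ if every boundary probability is at least $2\delta/(1+\delta)$, where $\delta$ is the total variation distance between the adjacent unary marginals. One greedy move per sample is enough. No smaller continuous threshold works, even for consistent marginals. For arbitrary inconsistent marginals we prove a Pythagorean inequality, valid against every true distribution once the boundary probabilities are rescaled.

## 1. Introduction

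Herding [19] is a deterministic dynamical system whose states match prescribed moments on average. Chen, Gelfand, Fowlkes and Welling [9] use it to combine independently trained classifiers for super-pixel labels and for boundaries. They prove that the averages converge at rate $1/T$ to the projection of the classifier outputs on the marginal polytope. In particular, the limit is no farther from the true marginals than the input was.

Their proof assumes exact maximization, while their experiments use graph cuts, which return local optima when there are three or more labels. They give conditions under which inexact steps are harmless, but nothing ensures that a local search meets them. This suggests a question: *for which classifier outputs does herding with graph cuts work?*

Later theory does not appear to answer it. The cycling argument of [11] takes the quality of each step as a hypothesis. The Frank–Wolfe view [2] and the robust cycling theorem of Harks [12] accommodate bounded additive errors, whereas the error of a local optimum grows with the weights. Reductions for approximation oracles [10] inflate the target by the approximation factor, which for α-expansion is 2 on the boundary terms [6].

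We show that the answer is governed by
$$F(\delta)=\frac{2\delta}{1+\delta}.$$
This function is known as the disagreement probability of correlated sampling [7, 13], and is optimal in that role [1, 3]. So above the threshold $F$, a joint distribution with the given unary marginals and no excess boundaries is known to exist. We prove that herding with graph cuts attains such marginals at the fast rate $1/T$. Below the threshold it can fail even when such a distribution exists. We also obtain counterparts of the two results of [9] on inconsistent marginals. To our knowledge these are the first guarantees for local maximization in this model that depend on the input alone.

The closest earlier result is due to Lang, Sontag and Vijayaraghavan [15]: an expansion minimum solves the linear relaxation of a Potts energy in which its uncut edges have doubled weights. (Kumar [14] also relates rounding to moves.) That perturbation changes from one sample to the next. Our starting point is that it can be rewritten as a cycling condition in one fixed inner product, which the algorithm does not need to know.

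## 2. Expansion Moves

Let $G=(V,E)$ be a graph with $n\ge2$ nodes, each taking one of $k\ge2$ labels. As in [9], the feature vector $\psi(y)$ has entries $\mathbb I[y_i=a]$ for nodes and $\mathbb I[y_i\ne y_j]$ for edges. An edge whose labels differ is *cut*.

The input is $\bar\psi=(p,q)$, where each $p_i$ is a distribution over labels and $q_e\in[0,1]$. It is *consistent* if it equals $\mathbb E\,\psi(y)$ for some random labeling. For $e=ij$ write $\delta_e=\mathrm{TV}(p_i,p_j)=\frac12\|p_i-p_j\|_1$.

The step sizes are 1 for nodes and $\lambda>0$ for edges. Define
$$\langle x,x'\rangle=\sum_{i,a}x_{ia}x'_{ia}+\lambda\sum_e x_ex'_e,\qquad s^t=\sum_{r=1}^t\big(\psi(y^r)-\bar\psi\big).\tag{1}$$
Exact herding, started from zero weights, chooses $y^{t+1}$ to minimize $\langle s^t,\psi(y)\rangle$.

An *$a$-expansion* of $y$ gives label $a$ to a set of nodes, possibly empty, and leaves the others unchanged. When edge costs are nonnegative, the energy is a submodular function of that set, and one graph cut finds the best $a$-expansion [6]. A *local minimum* is a labeling that no expansion improves.

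### 2.1. Herding with Graph Cuts

Edge entries of $s^t$ can be negative, which graph cuts cannot handle directly [17]. Their treatment is not specified in [9]. We ignore them during minimization and leave the update (1) untouched. Signed costs return in Section 3.

Let $x^t$ be $s^t$ with its negative edge entries set to zero, and let $\mathcal E_t(y)=\langle x^t,\psi(y)\rangle$. A run follows one of two rules:

- **(L)** $y^{t+1}$ is any local minimum of $\mathcal E_t$.
- **(G)** $y^{t+1}$ minimizes $\mathcal E_t$ among all expansions of $y^t$, with $y^0$ arbitrary.

Rule (G) costs $k$ graph cuts per sample and need not reach a local minimum.

Let $(\tilde p^T,\tilde q^T)$ be the feature averages of the first $T$ samples, and set
$$\hat\psi^T=\bar\psi+x^T/T=\big(\tilde p^T,\ \max(\tilde q^T,q)\big),\qquad R^2=2(n+\lambda|E|).$$

**Proposition 1.** *Assume $q_e\ge F(\delta_e)$ on every edge. Under either rule, on any graph and for any $\lambda$,*
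$$\tilde p^T=p+\mathcal O(1/T),\qquad \tilde q^T_e\le q_e+\mathcal O(1/T).$$
*Moreover, $\|\hat\psi^T-\bar\psi\|\le2R\sqrt{k/T}$ for all $T$. If $p_i(a)\ge\epsilon>0$ and $q_e\ge F(\delta_e+\epsilon)$ throughout, then*
$$\|\hat\psi^T-\bar\psi\|\le\frac{16\,kR^2\max(k^{1/2},\lambda^{-1/2})}{\epsilon\,T}.\tag{2}$$

The proof is in Appendix A.

The conclusion for boundaries has to be one-sided. With three labels, uniform $p$ and $q=1$, the input is consistent exactly when $G$ is 3-colorable. Matching every $q_e$ with error below $1/|E|$ would then produce a coloring.

Proposition 1 does not come from checking the condition $\langle x,\psi(y)-\bar\psi\rangle\le0$ of [9, 11] at local minima. Take a single edge with $p_1=(\delta,0,1-\delta)$ and $p_2=(0,\delta,1-\delta)$. Give it node costs $(-1,1,0)$ and $(1,-1,0)$ and edge cost $\lambda x_e=1$. The labeling $(3,3)$ is a local minimum, and it violates the condition whenever $q<2\delta$.

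### 2.2. Graph Cuts with Inconsistent Marginals

Now let the input be arbitrary. Call $(u,d)$ a *reference* if each $u_i$ is a distribution and $\mathrm{TV}(u_i,u_j)\le d_{ij}\le1$ on every edge. The marginals of any random labeling form a reference. Define
$$\langle x,x'\rangle_d=\sum_{i,a}x_{ia}x'_{ia}+\lambda\sum_e(1+d_e)\,x_ex'_e,$$
so that $\|x\|\le\|x\|_d\le\sqrt2\,\|x\|$. Let $H_T=\sum_{t\le T}1/t$.

**Proposition 2.** *Under either rule, for every input, every $T$ and every reference $(u,d)$, the point $c=(u,F(d))$ satisfies*
$$\frac1T\sum_{t=1}^T\|\hat\psi^t-c\|_d^2+\|\hat\psi^T-\bar\psi\|_d^2\ \le\ \|\bar\psi-c\|_d^2+\frac{4kR^2H_T}{T}.\tag{3}$$

The proof is in Appendix B. Inequality (3) has the form of the Pythagorean inequality for a projection, with boundary probabilities measured on the scale $F$. One should therefore pass the boundary classifier through $F$ before herding. Convexity of the squared norm then gives a counterpart of Corollary 2 of [9].

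**Corollary 3.** *Let $(u,d)$ be the marginals of any true distribution, and let $(p,q')$ be any estimates of them. Run herding on $(p,F(q'))$. Then*
$$\Big\|\frac1T\sum_{t=1}^T\hat\psi^t-(u,F(d))\Big\|_d^2\le\big\|(p,F(q'))-(u,F(d))\big\|_d^2+\frac{4kR^2H_T}{T}.$$

Under rule (G), the last term becomes smaller than any $\epsilon$ after a number of graph cuts polynomial in $n$, $k$, $\lambda$ and $1/\epsilon$.

The second averaging can be removed by starting each local search at the best earlier sample. This also restores convergence at rate $1/T$.

**Proposition 4.** *Assume rule (L), and that $\mathcal E_t(y^{t+1})\le\mathcal E_t(y^r)$ for $1\le r\le t$. For every input, the run satisfies $\hat\psi^T=\mu+\mathcal O(1/T)$ for some $\mu$. For every reference $(u,d)$, with $c=(u,F(d))$,*
$$\|\mu-c\|_d^2+\|\mu-\bar\psi\|_d^2\le\|\bar\psi-c\|_d^2.$$

The proof is in Appendix C.

## 3. Application: Replicated Labels

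In their GrabCut experiments, Chen et al. split each class into $K$ replicas so that boundaries can occur inside a class. We show that this device allows local search to match boundary probabilities from both sides.

We tie the weights of the replicas of each class. A state is then a partition of $V$ into segments, each carrying a class. The features record the class of each node and whether each edge joins different segments. On a planar graph, $K=4$ already represents every such feature vector, by four-coloring the connected segments.

Fix a family $\mathcal S$ of nonempty node sets, such as a list of region proposals. A *region move* $(S,a)$ removes the nodes of $S\in\mathcal S$ from their segments and makes them a new segment of class $a$. Doing nothing is also a move. Rules (L) and (G) now refer to these moves, so (G) evaluates $k|\mathcal S|+1$ candidates per sample. Costs are not clipped: $x^t=s^t$, and $\hat\psi^t$ is the plain feature average.

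A *region reference* is given by rates $\nu(S,a)\ge0$, for $S\in\mathcal S$, that cover each node at total rate one. Put
$$u_i(a)=\sum_{S\ni i}\nu(S,a),\qquad d_{ij}=1-\sum_{S\ni i,j}\sum_a\nu(S,a).$$
Every random segmentation with segments in $\mathcal S$ has marginals of this form, with $\nu(S,a)$ the probability that $S$ is a segment of class $a$.

**Proposition 5.** *With region moves and signed costs, (3) holds for every input and every region reference, with $n$ in place of $k$. If $\bar\psi=(u,F(d))$ for some region reference, then all unary and boundary averages converge to $\bar\psi$ at rate $1/T$.*

The proof is in Appendix D.

The inputs that are matched exactly have a familiar meaning. Let regions fall at rates $\nu$, each occluding the earlier ones, as in the dead leaves model of natural images [16]. The visible class at $i$ has law $u_i$. The last region to meet $\{i,j\}$ contains both nodes with probability $(1-d_{ij})/(1+d_{ij})$, a calculation also used in correlation clustering [8]. So $(u,F(d))$ is the vector of dead leaves marginals, and herding matches it without being given the rates.

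## 4. Counterexamples

The first two examples apply to the usual deterministic algorithm. Call a run *standard* if each iteration starts from a constant labeling or an earlier sample and performs one or more optimal $a$-expansions, with the labels $a$ in any order. Each expansion uses the smallest optimal node set. This set is unique by submodularity, and it can be read off the residual graph of the maximum flow.

### 4.1. A Hexagon

Take the cycle on nodes $0,\dots,5$ with labels $0,1,2$. Let $p_i$ be uniform on the two labels other than $i\bmod3$, and let all edges have the same $q$. Then $\delta_e=1/2$ and $F(\delta_e)=2/3$.

The even mixture of $(2,2,1,1,0,0)$ and $(1,0,0,2,2,1)$ realizes $q=1/2$. Giving each node the first label of its support, in a common random order, realizes $q=2/3$. So the input is consistent for all $q\in[1/2,2/3]$.

At $q=2/3$, Proposition 1 applies. For $q\in[1/2,2/3)$, no standard run has $\tilde p^T\to p$. Indeed, a labeling invariant under the half turn is a labeling of a triangle. If it respects the supports of the $p_i$, it is not constant, so it cuts at least two thirds of the edges. Lemma 9 in Appendix E gives the claim.

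Here the input is exactly correct and herding makes it worse. Corollary 2 of [9] therefore fails for graph cuts without rescaling.

### 4.2. Every Value of δ

**Proposition 6.** *Let $\delta\in(0,1)$, $\gamma>0$ and $\beta\in[0,1)$. There is a consistent input with*
$$|\delta_e-\delta|\le\gamma,\qquad q_e=(1-\beta)\,\delta_e+\beta F(\delta_e)\qquad\text{on every edge},$$
*on which no standard run, for any $\lambda$, has $\tilde p^T\to p$.*

The proof is in Appendix E. Taking $\beta$ near 1 and $\gamma$ small shows that $F$ is the pointwise smallest continuous function for which Proposition 1 holds, even among consistent inputs.

The failure is caused by the local search. Exact minimization of the same clipped energy converges on every consistent input, by Lemma 8 below.

### 4.3. Oscillation

Suppose some labels are forbidden at some nodes. Proposition 2 still holds for references supported on the permitted labels, with the same proof. However, the averages need not converge.

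Take one edge, with labels $\{1,3\}$ permitted at the first node and $\{2,3\}$ at the second. Let $p_1(1)=p_2(2)=1$, $q=0$ and $\lambda=3$. Start at $(3,3)$, and at each iteration make strictly improving expansions from the previous sample until none remains.

After $N$ samples equal to $(1,2)$ and $M$ equal to $(3,3)$, the energies are
$$\mathcal E(3,3)=2M,\qquad\mathcal E(1,3)=\mathcal E(3,2)=3N,\qquad\mathcal E(1,2)=3N-2M.$$
The search leaves $(3,3)$ exactly when $3N<2M$, and it then ends at $(1,2)$. It returns to $(3,3)$ exactly when $3N>4M$. Thus $N/(N+M)$ has lower limit $2/5$ and upper limit $4/7$. The majority vote, which is the final segmentation in [9], changes infinitely often.

## 5. Conclusion

Herding with graph cuts keeps the $1/T$ rate above the threshold $2\delta/(1+\delta)$, and this threshold is sharp. The same function gives the scale on which herding cannot worsen inconsistent estimates. With replicated labels, it describes a class of marginals that local search matches from both sides.

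Two questions remain. Our constant in the $1/T$ rate is explicit only under the slack assumed in (2). Also, the examples of Sections 4.1 and 4.2 use symmetry, and we have not shown that the failure persists under asymmetric perturbations of the input.

## A. Proof of Proposition 1

Let $\Gamma(x,y)\ge0$ be the largest decrease of $\langle x,\psi(\cdot)\rangle$ obtainable by one expansion of $y$. The first lemma averages over the rounding steps of Kleinberg and Tardos [13]. Its case $\Gamma=0$ follows by rearranging Theorem 2 of [15].

**Lemma 7.** *Let $(u,d)$ be a reference, $c=(u,F(d))$ and $\tau_{ij}=\mathrm{TV}(u_i,u_j)$. For every $y$ and every $x$ with nonnegative edge entries,*
$$\langle x,\psi(y)-c\rangle_d+\lambda\sum_e(d_e-\tau_e)x_e\le k\,\Gamma(x,y).$$

*Proof.* Let $y^{a,\theta}$ be the $a$-expansion of $y$ on $\{i:u_i(a)>\theta\}$, and put
$$D=\sum_a\int_0^1\big(\psi(y)-\psi(y^{a,\theta})\big)\,d\theta.$$
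Then $\langle x,D\rangle\le k\,\Gamma(x,y)$. Node $i$ is painted with $a$ on a set of measure $u_i(a)$, so $D_{ia}=\mathbb I[y_i=a]-u_i(a)$.

Both ends of $e$ are painted on a set of pairs $(a,\theta)$ of measure $1-\tau_e$, and exactly one end on a set of measure $2\tau_e$. Hence $D_e\ge1-\tau_e$ if $y$ cuts $e$, and $D_e\ge-2\tau_e$ otherwise. In these two cases $(1+d_e)(\psi_e(y)-F(d_e))$ equals $1-d_e$ and $-2d_e$, respectively. Therefore
$$D_e\ge(1+d_e)\big(\psi_e(y)-F(d_e)\big)+(d_e-\tau_e).$$
Multiply by $\lambda x_e\ge0$, sum over edges, and add the node terms. □

The perceptron cycling theorem [5] states that a sequence $\zeta^t$ in a finite-dimensional Euclidean space is bounded if its increments lie in a finite set and $\langle\zeta^t,\zeta^{t+1}-\zeta^t\rangle\le0$ for all $t$. We extend it to allow clipping and a telescoping error.

**Lemma 8.** *Let $\sigma^{t+1}=\sigma^t+g_{t+1}$, where the $g_t$ lie in a finite set and have entries in $[-1,1]$. Let $b_t$ also lie in a finite set. Obtain $\xi^t$ from $\sigma^t$ by zeroing the negative entries among a fixed set of coordinates. Suppose that, in some diagonal inner product,*
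$$\langle\xi^t,\ g_{t+1}+b_{t+1}-b_t\rangle\le0$$
*for all large $t$. Then $\xi^t$ is bounded.*

*Proof.* Define $z^t$ like $\xi^t$, but replace each affected negative entry by its fractional part instead of zero. Then $z^t-\xi^t$ is bounded and $z^t-\sigma^t$ is an integer vector. So $j_t=z^{t+1}-z^t-g_{t+1}$ is a bounded integer vector. It vanishes on the unclipped coordinates and on the clipped coordinates where $\xi^t\ge1$. Hence $\langle\xi^t,j_t\rangle$ is bounded.

Put $\zeta^t=z^t+b_t$. Its increments $g_{t+1}+b_{t+1}-b_t+j_t$ lie in a finite set, and $\zeta^t-\xi^t$ is bounded. Thus $\langle\zeta^t,\zeta^{t+1}-\zeta^t\rangle\le C$ for some $C>0$ and all $t$. Append the coordinate $(-1)^t\sqrt C$, which contributes $-2C$ to this inner product. The cycling theorem now applies. □

*Proof of Proposition 1.* We first derive two inequalities that hold for any input and any reference. Write $g_t=\psi(y^t)-\bar\psi$ and $h=c-\bar\psi$. The vectors $g_t$, $h$ and $x^{t+1}-x^t$ all have $d$-norm at most $R$. Let $A$ be the diagonal matrix with $\langle x,x'\rangle_d=\langle x,Ax'\rangle$. Set
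$$b_t=0\ \text{ under (L)},\qquad b_t=(kA^{-1}-I)\,g_t\ \text{ under (G)}.$$
The entries of $A$ lie in $[1,2]$, so $\|b_t\|_d\le(k-1)R$. We claim that
$$\langle x^t,\ g_{t+1}+b_{t+1}-b_t\rangle_d\le\langle x^t,h\rangle_d-\lambda\sum_e(d_e-\tau_e)x^t_e.\tag{4}$$
Under (L), this is Lemma 7 at $y^{t+1}$, where $\Gamma=0$. Under (G), apply the lemma at $y^t$, where $\Gamma=\langle x^t,A^{-1}(g_t-g_{t+1})\rangle_d$, and use
$$g_t+kA^{-1}(g_{t+1}-g_t)=g_{t+1}+b_{t+1}-b_t.$$

Define $\Phi_t=\|x^t\|_d^2+2\langle x^t,b_t\rangle_d$, so that $\Phi_0=0$. This is Blackwell's potential [4] with a correction for the unfinished search. Coordinatewise, $|x^{t+1}|\le|x^t+g_{t+1}|$. Also $\langle x^{t+1}-x^t,b_{t+1}\rangle_d\le(k-1)R^2$. With (4), these give
$$\Phi_{t+1}-\Phi_t\le2\langle x^t,h\rangle_d-2\lambda\sum_e(d_e-\tau_e)x^t_e+(2k-1)R^2.\tag{5}$$

Now assume $q_e\ge F(\delta_e)$. Then $u=p$ and $d=F^{-1}(q)$ form a reference with $h=0$. By (4) and Lemma 8, $x^t$ is bounded, which is the $1/T$ rate. By (5) and $\|x^T\|_d\le RT$,
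$$\|x^T\|_d^2\le\Phi_T+2(k-1)R^2T\le4kR^2T,$$
which is the second claim.

For (2), keep $d=F^{-1}(q)$ and let $u$ depend on $t$. This is allowed because $\Phi_t$ does not involve $u$. Obtain $u_i$ from $p_i$ by moving mass $\epsilon/4$ from a label maximizing $x^t_{ia}$ to a label minimizing it. Then $\tau_e\le\delta_e+\epsilon/2\le d_e-\epsilon/2$. The entries of $x_i^t$ sum to zero, so their range is at least $\|x_i^t\|_2/\sqrt k$. Thus (5) gives
$$\Phi_{t+1}-\Phi_t\le-2\rho\|x^t\|_d+2kR^2,\qquad\rho=\tfrac\epsilon4\min(k^{-1/2},\lambda^{1/2}).$$

Let $B=kR^2/\rho$, and note that $B\ge kR$. If $\|x^t\|_d\ge B$, then $\Phi_{t+1}\le\Phi_t$. Otherwise $\Phi_{t+1}\le B^2+2kRB+2kR^2\le4B^2$. By induction,
$$\|x^t\|_d^2-2B\|x^t\|_d\le\Phi_t\le4B^2$$
for all $t$. Hence $\|x^t\|_d\le4B$, which is (2). □

## B. Proof of Proposition 2

*Proof.* Let $v_t=x^t/t$, so that $\|v_t\|_d\le R$. Drop the edge sum in (5) and use $\|x^t-x^{t-1}\|_d\le R$ to get
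$$\Phi_t-\Phi_{t-1}\le2t\langle v_t,h\rangle_d+(2k+1)R^2.$$
The definition of $\Phi_t$ gives
$$\Phi_t\ge t(t+1)\|v_t\|_d^2-(2k-1)R^2t.$$
Insert these two bounds on the two sides of the identity
$$\sum_{t=1}^T\frac{\Phi_t-\Phi_{t-1}}t=\sum_{t=1}^T\frac{\Phi_t}{t(t+1)}+\frac{\Phi_T}{T+1}.$$
Since $\sum_{t=1}^T\frac1{t+1}+\frac T{T+1}=H_T$, we obtain
$$\sum_{t=1}^T\|v_t\|_d^2+T\|v_T\|_d^2\le2\sum_{t=1}^T\langle v_t,h\rangle_d+4kR^2H_T.$$
Add $T\|h\|_d^2$ to both sides, complete the squares using $v_t-h=\hat\psi^t-c$, and divide by $T$. □

## C. Proof of Proposition 4

*Proof.* Let $Y$ be the set of labelings that are ever sampled. All of them have appeared by some time $t_0$. Let $\mathcal K$ be the sum of $\operatorname{conv}\psi(Y)$ and the cone of nonnegative vectors supported on edges. Let $\mu$ be the projection of $\bar\psi$ on $\mathcal K$ in the inner product (1), and put $v=\mu-\bar\psi$. Then
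$$\langle v,z-\mu\rangle\ge0\quad\text{for all }z\in\mathcal K,\tag{6}$$
and in particular $v_e\ge0$.

For $t\ge t_0$, the sample $y^{t+1}$ minimizes $\mathcal E_t$ over $Y$. Since the edge entries of $x^t$ are nonnegative,
$$\langle x^t,\psi(y^{t+1})-\mu\rangle\le0.\tag{7}$$
It follows that $\|x^{t+1}\|^2\le(\|x^t\|+\|v\|)^2+R^2$. By induction, $\|x^t\|\le\|x^{t_0}\|+t\|v\|+R\sqrt t$. Since $\hat\psi^t\in\mathcal K$, (6) gives
$$\|\hat\psi^t-\mu\|^2\le\|x^t/t\|^2-\|v\|^2\le o(1).$$

Hence for large $t$ no edge with $v_e>0$ is clipped. So $\xi^t=x^t-tv$ is obtained from $\sigma^t=s^t-tv$ by clipping on the edges with $v_e=0$. The increments of $\sigma^t$ are $\psi(y^{t+1})-\mu$.

As in the appendix of [9], (6) and (7) give $\langle\xi^t,\psi(y^{t+1})-\mu\rangle\le0$. Lemma 8 shows that $\xi^t$ is bounded, which is the rate. Letting $T\to\infty$ in (3) gives the inequality. □

## D. Proof of Proposition 5

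*Proof.* Let $y^{S,a}$ be the result of the move $(S,a)$, and put
$$D=\sum_{S,a}\nu(S,a)\big(\psi(y)-\psi(y^{S,a})\big).$$
As before, $D_{ia}=\mathbb I[y_i=a]-u_i(a)$. Regions containing both ends of $e$ have total rate $1-d_e$ and leave it uncut. Regions containing exactly one end have total rate $2d_e$. They always leave it cut, because the segment is new. Thus $D_e=1-d_e$ if $y$ cuts $e$, and $D_e=-2d_e$ otherwise.

This says that $D=A(\psi(y)-c)$. The total rate is at most $n$, so
$$\langle x,\psi(y)-c\rangle_d\le n\,\Gamma(x,y)$$
for costs $x$ of any sign, with $\Gamma$ now referring to region moves. Inequalities (4) and (5) follow as before, with $n$ in place of $k$ and without the edge sums. Appendix B then gives (3). When $h=0$, Lemma 8 with no clipped coordinates gives the rate. □

## E. Proof of Proposition 6

We use the idea, familiar from message passing [18], that a local algorithm cannot distinguish a graph from its covers.

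**Lemma 9.** *Let a group of automorphisms of $G$ preserve $(p,q)$. If a standard run has $\tilde p^T\to p$, then some distribution on invariant labelings has unary marginals $p$ and cut probabilities at most $q$.*

*Proof.* If the energy and the current labeling are invariant, then so is the unique smallest optimal expansion set. By induction, all samples and all energies are invariant.

Suppose $\tilde p^T\to p$, so that $U_t=\sum_{i,a}|x^t_{ia}|=o(t)$. An optimal $a$-expansion is at least as good as the constant labeling $a$, so $\mathcal E_t(y^{t+1})\le U_t$. Hence every edge cut by $y^{t+1}$ has $\lambda x^t_e\le2U_t$.

The entry $x_e$ increases only when $e$ is cut, and then by at most one. Therefore
$$x^T_e\le1+\frac2\lambda\max_{t<T}U_t=o(T).$$
Any limit point of the empirical distributions has the required properties. □

*Proof of Proposition 6.* We may assume $\gamma<\delta$. Take $m$ large and $k=\lceil m/(1-\delta)\rceil$. For $m$-element subsets $I,I'$ of $[k]$, put $\delta_{II'}=1-|I\cap I'|/m$.

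The nodes are the injections $\phi:[m]\to[k]$, and $p_\phi$ is uniform on the image of $\phi$. Join $\phi$ and $\phi'$, with images $I$ and $I'$, if $|\delta_{II'}-\delta|\le\gamma$ and the two maps agree at exactly $|I\cap I'|$ arguments. Such an edge has $\delta_e=\delta_{II'}$. Every pair of images with $|\delta_{II'}-\delta|\le\gamma$ occurs on some edge.

The labeling $y_\phi=\phi(r)$, with $r$ uniform in $[m]$, has marginals $(p,(\delta_e))$. Alternatively, order the labels at random and give each node the first label in its image [7]. This has unary marginals $p$ and cut probabilities $1-|I\cap I'|/|I\cup I'|=F(\delta_e)$. A mixture of the two shows that $(p,q)$ is consistent.

Permutations of $[m]$ act on the graph and preserve the input. Suppose a standard run has $\tilde p^T\to p$. Lemma 9 gives a random invariant labeling, that is, a random function $f$ of the image. It satisfies $f(I)\in I$ and has cut probabilities at most $q$.

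Draw $I$ and $I'$ uniformly, independently of each other and of $f$. As $m\to\infty$, we have $\delta_{II'}\to\delta$ in probability. So
$$\Pr[f(I)\ne f(I')]\le(1-\beta)\,\delta+\beta F(\delta)+o(1).\tag{8}$$

The opposite bound is a fixed-size form of the agreement lemma of Bavarian et al. [3], and we include its short proof. Fix $f$, put $\alpha_a=\Pr[f(I)=a]$, and rename the labels so that $\alpha$ is nonincreasing. Since $f(I)\in I$,
$$\alpha_1+\dots+\alpha_j\le\Pr[\min I\le j]\quad\text{for all }j.$$
So $\alpha$ is majorized by the law of $\min I$, and
$$\Pr[f(I)=f(I')]=\sum_a\alpha_a^2\le\Pr[\min I=\min I']=\mathbb E\,\frac{|I\cap I'|}{|I\cup I'|}=1-F(\delta)+o(1).$$
This holds for every $f$. Since $\beta<1$ and $\delta<F(\delta)$, it contradicts (8) for large $m$. □
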